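\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{Does the Discriminator Feature Theorem\\ Need an Optimal Discriminator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discriminator of a generative adversarial net (GAN) is often reused as a feature extractor. Mao, Su, Tan, Chow and Wang explained this practice by a theorem: at every stage of a successful training, the features of real samples need not be diverse, but they may vary in a large subspace, and this variation is free of noise. Their proof computes the optimal discriminator and then analyzes a linear program for the generator in terms of a density ratio. We give a proof that solves neither optimization problem. It draws two generated samples and keeps the one that the discriminator prefers. An optimal generator cannot gain from this, so the two scores are equal, and one projection then gives every part of the theorem. The discriminator does not have to be optimal, and no continuity or compactness is needed.
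\end{abstract}

\section{Introduction}

A feature extractor turns a sample into a vector that other learning tasks can reuse. To be useful, it has to give different vectors to the samples that those tasks must tell apart.

A GAN \cite{goodfellow} supplies an extractor without labels. Its generator imitates the real data, and its discriminator scores how likely a sample is to be real. Radford et al.\ \cite{radford} found that the hidden layers of the discriminator give good features for classification. On the other hand, Springenberg \cite{springenberg} questioned whether separating real from generated samples teaches a network the differences among the real ones.

Mao et al.\ \cite{mao} addressed this question in their main result, Theorem 1. It makes four assertions about the features of real samples at any stage of a successful training: diversity is not guaranteed, diversity is allowed, it can occupy a large part of the feature space, and it is free of noise. Their proof passes through eight auxiliary statements. It expresses the optimal discriminator by the ratio of the generated to the real density, argues that a nonconstant ratio causes mode collapse, translates this back to the discriminator, and splits the features into row space and nullspace components. We know of no later proof.

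Several earlier ideas are close to ours. Metz et al.\ \cite{metz} observed that the best generator against a fixed discriminator concentrates on the highest score. Barnett \cite[Section 2.6.2]{barnett} proved this for a continuous discriminator on a compact space. Both statements, like Proposition 1 below, are forms of the indifference principle for mixed strategies \cite{nash}. Selecting samples by their discriminator scores is used in the algorithms of Azadi et al.\ \cite{azadi} and Sinha et al.\ \cite{sinha}, and it is classical that the gain from taking the better of two draws is half of Gini's mean difference. The nullspace description of the features is due to Mao et al. Shin et al.\ \cite{shin} also used the projection below, noting that the last layer ignores directions perpendicular to its weights.

This note makes the following contributions: a) It gives a self-contained proof of the theorem from one comparison and one projection. b) It removes the assumption that the discriminator is optimal. c) It states the theorem, which \cite{mao} gives in words, as a precise assertion, with each term taking the meaning it has in the original proof. The whole proof is in Section 2.

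\section{Analyze the features with two generated samples}

Let $p_r$ and $p_g$ be the real and generated densities on a sample space $\mathcal X$, for example with respect to Lebesgue or counting measure. All maps are measurable. For a discriminator $D:\mathcal X\to[0,1]$, the objective function of the GAN is
\begin{equation}
V(D,p_g)=\int p_r(x)\log D(x)\,dx+\int p_g(x)\log[1-D(x)]\,dx .
\end{equation}
With $D$ fixed, the generator therefore minimizes
\begin{equation}
C(p)=\int p(x)\,\ell(x)\,dx,\qquad \ell=\log(1-D).
\end{equation}
We write $Supp(p)=\{x:p(x)>0\}$.

\medskip\noindent
\textbf{Definition 1.} A \emph{stage} consists of a discriminator $D$ and the density $p_g$ of the generator trained against it. A final equilibrium also counts as a stage. A GAN is \emph{successfully trained} if at every stage
\begin{itemize}
\item[(i)] the generator is optimal: $C(p_g)$ is finite, and $C(p_g)\le C(p)$ for every density $p$;
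\item[(ii)] there is no mode collapse: $Supp(p_r)\subseteq Supp(p_g)$, up to a null set.
\end{itemize}

These are the assumptions used in \cite[Corollaries 2 and 3]{mao}, with the optimality of $D$ left out. Finiteness of the optimum is implicit there, and Appendix 1 shows that the theorem is false without it. Below, ``on the real data'' means with probability one under $p_r$.

\medskip\noindent
\textbf{Proposition 1.} At every stage of a successfully trained GAN, $D$ is constant on the real data.

\medskip\noindent
\textit{Proof:} Draw $X$ and $X'$ independently from $p_g$. Let $Y$ be the one with the larger score $D$, taking $X$ in a tie. Then $Y$ has a density, namely
\[
p_g(x)\,\bigl\{\Pr[D(X')\le D(x)]+\Pr[D(X)<D(x)]\bigr\},
\]
and $\ell(Y)=\min\{\ell(X),\ell(X')\}$. By (i) and the identity $\min\{u,v\}=\frac12(u+v-|u-v|)$,
\begin{equation}
0\ \ge\ E\,\ell(X)-E\,\ell(Y)\ =\ \tfrac12\,E\,\bigl|\ell(X)-\ell(X')\bigr| .
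\label{key}
\end{equation}
So $D(X)=D(X')$ almost surely. By independence we can fix a value $x_0$ of $X'$ for which $D(X)=D(x_0)$ almost surely. Thus $D=D(x_0)$ almost everywhere on $Supp(p_g)$, and by (ii) on the real data. \hfill$\square$

\medskip
To pass from scores to features, write the discriminator as in \cite{mao}:
\begin{equation}
D(x)=\sigma[Af(x)],\qquad \sigma(t)=\frac{1}{1+e^{-t}} .
\label{net}
\end{equation}
Here $f:\mathcal X\to\mathbb R^d$ is the feature extractor and $A$ is a $1\times d$ matrix with nullspace $N(A)$. We need Equation (\ref{net}) only on $Supp(p_r)$, so an ideal discriminator that vanishes elsewhere is also covered. The orthogonal projection onto the row space of $A$ is
\begin{equation}
Py=\frac{Ay}{\|A\|^2}\,A^T\qquad(P=0\text{ if }A=0),
\label{proj}
\end{equation}
and it satisfies $AP=A$. Hence $Pf$ is the component of the feature by which the discriminator tells real samples from generated ones. This is the component that the proof in \cite{mao} identifies with noise.

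\medskip\noindent
\textbf{Definition 2.} The \emph{noise component} of a feature $y$ is $Py$.

\medskip\noindent
\textbf{Theorem 1} (Mao et al.\ \cite{mao})\textbf{.} At every stage of a successfully trained GAN, there is a vector $c$ in the row space of $A$ for which the following hold.
\begin{itemize}
\item[a)] \emph{Diversity is not guaranteed.} The extractor can be replaced, without changing $D$, by one that equals $c$ on the real data.
\item[b)] \emph{Diversity is allowed.} For every $h:\mathcal X\to N(A)$, the extractor can be replaced, without changing $D$, by one that equals $c+h$ on the real data.
\item[c)] \emph{The allowed subspace is large.} We have $\dim N(A)\ge d-1$.
\item[d)] \emph{The features are free of the influence of noise.} On the real data $Pf=c$, and so $f(x)=c+f_n(x)$ with $f_n(x)\in N(A)$. In particular, the difference of two real features has no noise component, and anything computed from a real feature depends on the sample only through $f_n$.
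\end{itemize}
The replacements in a) and b) can be made at all stages at once. The training remains successful, and every step that was optimal remains optimal.

\medskip\noindent
\textit{Proof:} Since $\sigma$ is injective, Proposition 1 shows that $Af$ is constant on the real data. By Equation (\ref{proj}), so is $Pf$; call its value $c$. The map $f_n=f-Pf$ satisfies $Af_n=0$, which proves d).

Given $h$, put $f_h=Pf+h$. Then $Af_h=Af$ everywhere and $f_h=c+h$ on the real data. This proves b), and $h=0$ gives a). Part c) holds because $N(A)$ is defined by one linear equation. Finally, the replacements change no discriminator and no generator, so they change no value of $V$ and no support. \hfill$\square$

\medskip
Parts b) and d) together are exact: for the given $D$ and $A$, the possible feature maps on the real data are precisely the maps into $c+N(A)$. If $\mathcal X$ is discrete, the conclusions hold at every point of $Supp(p_r)$. The same is true if $p_r$ and $f$ are continuous on $\mathbb R^n$, since the set $\{p_r>0,\ Pf\ne c\}$ is then open and null, hence empty. In general a null exceptional set is unavoidable, because $V$ does not detect it.

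\section{Analyze the omitted assumption -- the optimal discriminator}

The original proof reaches the theorem by way of a constant density ratio. We did not need this fact, but it follows at once when the omitted assumption is restored. It also gives a statistical form of the statement about noise.

\medskip\noindent
\textbf{Corollary 1.} In Theorem 1, suppose also that $D$ maximizes $V(\cdot,p_{g_0})$, where $p_{g_0}$ is the preceding generated density. Then $p_{g_0}/p_r$ is constant on the real data. Consequently, a sample from $p_{g_0}$ conditioned to lie in $Supp(p_r)$ has the same feature distribution as a real sample.

\medskip\noindent
\textit{Proof:} For $a,b\ge0$ not both zero, $a\log t+b\log(1-t)$ has its unique maximum on $[0,1]$ at $t=a/(a+b)$. So, as in \cite{goodfellow}, $D=p_r/(p_r+p_{g_0})$ almost everywhere on the union of the two supports. By Proposition 1 and Equation (\ref{net}), $D$ equals some $\delta\in(0,1)$ on the real data. There $p_{g_0}=\frac{1-\delta}{\delta}\,p_r$, and normalizing gives the conditional density $p_r$. \hfill$\square$

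\medskip
If in this corollary Equation (\ref{net}) holds on all of $\mathcal X$, then $D>0$ everywhere. So $p_{g_0}$ has no mass outside $Supp(p_r)$, and $p_{g_0}=p_r$. For such networks, the assumptions of \cite{mao} hold only when the generator already matches the data. Definition 1 is wider. It is satisfied by any $D<1$ that attains its maximum throughout $Supp(p_r)$, together with any $p_g$ having that support.

\section{Discussion}

The simplification comes from never determining what either player's optimum is. In the numbering of \cite{mao}, Equation (\ref{key}) replaces Propositions 1 and 2 and Corollaries 1--3, and Equation (\ref{proj}) replaces Propositions 4 and 5 and Corollary 4. One could also shorten the original proof with the maximizer argument of \cite{metz,barnett}. That argument needs a point of highest score and a generator allowed to put its mass there. In the setting of densities the point may not exist and a point mass is not admissible, so a further step is needed, such as approximating an essential supremum. The better of two draws is a single competitor that is always admissible.

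The word ``robust'' in the original theorem refers to the removal of the noise component, which is part d). It cannot be strengthened to insensitivity to perturbations of the input. For example, let $x=(s,n)\in\mathbb R^2$ consist of a signal and a nuisance coordinate, and take $p_g=p_r$, $A=(1,0)$ and $f(x)=(0,Mn)^T$. Then $D=\frac12$, both players are optimal, and there is no mode collapse. Yet the feature records only the nuisance, with an arbitrary gain $M$.

\section{Conclusions}

An optimal generator gains nothing from choosing the better of two of its own samples, so the discriminator gives those samples a common score. Without mode collapse, the real samples share that score. This fixes at most one direction of their features and leaves the others free. The theorem of Mao et al.\ follows at every stage of training, whether or not the discriminator is optimal.

\section{Appendix 1}

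\textbf{Proposition 2.} If the value $C(p_g)=-\infty$ is accepted as an optimum in Definition 1, then Theorem 1 fails, even when every discriminator is optimal.

\medskip\noindent
\textit{Proof:} On $\mathbb R$, let
\[
p_r(x)=\frac{1}{\pi(1+x^2)},\qquad p_\pm(x)=2\sigma(\pm x)\,p_r(x).
\]
Both $p_+$ and $p_-$ are positive densities, because $p_r$ is even and $\sigma(x)+\sigma(-x)=1$. The optimal discriminator against $p_+$ is $D(x)=1/[1+2\sigma(x)]$. It has the form (\ref{net}) with $d=1$, $A=1$ and $f(x)=-\log[2\sigma(x)]$, so $Pf=f$ is not constant on the real data.

For this $D$ we have $\ell\le0$ and $\ell(x)\le\log[2\sigma(x)]\le\log2+x$. Since $p_-\ge p_r$ for $x<0$,
\[
C(p_-)\le\int_{-\infty}^0p_r(x)\,\ell(x)\,dx\le\int_{-\infty}^0\frac{\log2+x}{\pi(1+x^2)}\,dx=-\infty .
\]
So $p_-$ would count as an optimal reply to $D$. By reflection, $p_+$ would count as an optimal reply to the optimal discriminator against $p_-$. The training $p_+,p_-,p_+,\dots$ would then be optimal at every step and satisfy (ii), while part d) fails at every stage. \hfill$\square$

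\end{document}
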